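# Bootstraps Regularize Spearman Matrices at Two Different Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how many bootstrap copies must be averaged before a singular Spearman correlation matrix becomes positive-definite. With $n$ objects and $t\ll n$ data points, the number is asymptotically $\max\{\frac{e}{e-1}\frac nt,\ t-\sqrt{t^2-2n}\}$, as long as $n/t^2$ stays bounded below $1/2$. This holds, in particular, for Gaussian copulas whose eigenvalues are bounded away from zero. The first term is the one obtained by Bongiorno for Pearson matrices from a general-position argument. It is correct up to $n\simeq0.465\,t^2$, where the copies abruptly leave general position. For independent objects, I identify the exact copy at which the last null eigenvalue disappears, on both sides of this transition. Finally, with high probability, $t-1$ copies regularize every tie-free data matrix that can be regularized at all.

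## 1 Introduction

Rank correlations are a standard replacement for Pearson correlations when data have heavy tails or unknown marginal distributions, as in portfolio optimization [1]. The Spearman matrix, however, is singular as soon as the number of objects ($n$) reaches the number of data points ($t$). For Pearson matrices, Bongiorno [2] proposed to remove the null eigenvalues by averaging $k$ bootstrap copies. Treating their null spaces as if they were in general position, he concluded that the average is positive-definite once

$$\sum_{b=1}^k(u_b-1)\ge n,\tag{1}$$

where $u_b$ is the number of distinct data points in copy $b$. This gives $k\simeq\frac e{e-1}\frac nt$. Ref. [3] later proved almost sure positive-definiteness of the Pearson average for continuous data, under suitable conditions. Separately, Ref. [1] observed that the Kendall matrix can have rank as large as $\binom t2$, and its limiting spectrum is known for $n\propto t$ [4] and $n\propto t^2$ [5]. I know of no study of the rank of averaged Spearman matrices.

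The argument for Eq. (1) uses only the rank of each copy, so it makes the same prediction for Spearman matrices. There is a reason to doubt it. A Pearson average gains rank only because each copy rescales the objects by different standard deviations. In a Spearman copy, all objects have the same standard deviation, and any gain must come from recomputing the ranks.

In this work, I prove that for independent objects Eq. (1) is nevertheless exact while it calls for fewer than about $2t/e$ copies, and wrong afterwards. Beyond that point, the required number of copies is deterministic and close to $t-\sqrt{t^2-2n}$. For $n>\binom t2$, no number suffices. The same two rates hold asymptotically for a large class of dependent data. The precise statement is Theorem 3.

## 2 The Bootstrap Average Spearman Matrix

Let $\mathbf X\in\mathbb R^{n\times t}$ have no ties within any row. Copy $b$ consists of $t$ columns of $\mathbf X$ drawn with replacement, independently of the data and of the other copies. Let $w_{ab}$ count the draws of column $a$, and put $w_b=(w_{ab})_{a\le t}$. The matrix $\mathbf R^{(b)}$ is the Pearson matrix of the row-wise ranks of this copy, with the usual mid-ranks for repeated columns. If $u_b=1$, set $\mathbf R^{(b)}=0$. The objects of interest are

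$$\langle\mathbf R\rangle_k=\frac1k\sum_{b=1}^k\mathbf R^{(b)},\qquad k^+=\min\{k:\langle\mathbf R\rangle_k\text{ is positive-definite}\}.$$

Limits are taken as $t\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters, but not on $n,t,k$.

Let $\Lambda$ be the space of skew-symmetric $t\times t$ matrices, with $\langle A,A'\rangle=\sum_{a<a'}A_{aa'}A'_{aa'}$. Write $x\wedge y=xy^\top-yx^\top$, so that $\langle A,x\wedge y\rangle=x^\top Ay$. Following Hoeffding [6], encode row $i$ by its sign matrix $S_i\in\Lambda$, with entries $\operatorname{sign}(x_{ia}-x_{ia'})$. The Kendall matrix is $\mathbf K_{ij}=\langle S_i,S_j\rangle/\binom t2$.

In copy $b$, the centered mid-rank of $x_{ia}$ is $(S_iw_b)_a/2$. The usual tie correction for the variance of ranks gives

$$\mathbf R^{(b)}_{ij}=\frac{3}{t^3-\sum_aw_{ab}^3}\sum_aw_{ab}\,(S_iw_b)_a(S_jw_b)_a .$$

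Since $(Aw_b)_a=\langle A,\mathbf e_a\wedge w_b\rangle$, it follows that

$$\ker\langle\mathbf R\rangle_k=\Big\{v:\sum_iv_iS_i\perp U_k\Big\},\qquad U_k=\operatorname{span}\{\mathbf e_a\wedge w_b:\ b\le k,\ w_{ab}>0\}.\tag{2}$$

I call $d_k=\dim U_k$ the number of independent constraints. It does not depend on the data, and it bounds the rank of $\langle\mathbf R\rangle_k$. Because $w_b\wedge w_b=0$, copy $b$ adds at most $u_b-1$ constraints. Also, $U_k\subset\mathbb R^t\wedge\operatorname{span}(w_1,\dots,w_k)$. Hence

$$d_k\le\min\Big\{\sum_{b\le k}(u_b-1),\ N_k\Big\},\qquad N_k=\begin{cases}kt-k(k+1)/2,&k\le t-1,\\ \binom t2,&k\ge t-1.\end{cases}\tag{3}$$

Relations among the constraints are described by Cartan's lemma. If a matrix $W$ has linearly independent columns $w_b$, then

$$\sum_{a,b}Y_{ab}\,\mathbf e_a\wedge w_b=YW^\top-WY^\top=0\iff Y=WB\text{ with }B=B^\top.\tag{4}$$

Indeed, multiplying by a right inverse of $W^\top$ gives $Y=WB$, and then $W(B-B^\top)W^\top=0$.

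For a relation among the generators of $U_k$, the matrix $WB$ must vanish wherever $W$ does. These are about $kt/e$ equations in about $k^2/2$ unknowns. The counts balance at $k=2t/e$, where the two bounds in Eq. (3) cross. The next two sections show that there is no other obstruction.

## 3 The Approximate Number of Independent Constraints

The first step is to compute $d_k$ up to $o(t^2)$. The idea is that symmetry forces all constraints to be almost equally redundant. A similar use of symmetry appears in the proof that Reed–Muller codes achieve capacity on erasure channels [7]. Here the erasures depend on the vectors being erased, which is handled by working with a resolvent.

Throughout this section, $s\le t$ and $t/2\le k\le3s/4$. Let $d(s,k)$ be defined like $d_k$, but with every $w_b$ restricted to its first $s$ coordinates and with $a\le s$.

Fix an integer $L\ge1$ and $\eta>0$. For $p=(a,b)\in[s]\times[k]$, let $\nu_p$ be independent Poisson variables of mean one. Let $\xi_p=\min(\nu_p,L)$, and let $Z=(\xi-\mathbb E\xi)/\sqrt t$ have columns $z_b$. Define

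$$f_p=\mathbf e_a\wedge z_b,\qquad\chi_p=\mathbf 1\{\xi_p>0\},\qquad g_p=\Big\langle f_p,\Big(\eta+\sum_{q\ne p}\chi_qf_qf_q^*\Big)^{-1}f_p\Big\rangle ,$$

where $ff^*$ is the operator $A\mapsto\langle f,A\rangle f$. All the $g_p$ have the same law.

**Lemma 1.** *For fixed $L$ and $\eta$, $\operatorname{Var}g_p\to0$.*

*Proof.* Fix $p_0$ and write

$$g=g_{p_0}=\max_{A=-A^\top}\Big\{2(AZ)_{p_0}-\eta\langle A,A\rangle-\sum_{q\ne p_0}\chi_q(AZ)_q^2\Big\}.$$

Since $\|f_p\|\le L$, the maximizer $A$ has norm at most $L/\eta$. Put $Y_q=\chi_q(AZ)_q$ for $q\ne p_0$, and $Y_{p_0}=-1$.

Resample one entry $\xi_p$, with $p=(a,b)$, and call the new maximum $g'$. Column $b$ of $AZ$ changes by $hA\mathbf e_a$, where $|h|\le L/\sqrt t$. The entry $(AZ)_p$ does not change, because $A_{aa}=0$. Using the old $A$ in the new maximum gives $g-g'\le\alpha_p+\beta_p$, with

$$\alpha_p=\frac{2L}{\sqrt t}|(A^\top Y)_p|+\frac{L^2}t|A\mathbf e_a|^2,\qquad\beta_p=(AZ)_p^2\,\mathbf 1\{p\ne p_0\}.$$

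The standard norm bound for matrices with independent, centered, bounded entries gives $\mathbb E\|Z\|_{\rm op}^2\le C$. Hence $\mathbb E\|AZ\|_F^2\le C$, and

$$\sum_p\mathbb E\alpha_p^2\le C/t,\qquad\sum_p\mathbb E\beta_p\le C,\qquad\beta_p\le C.$$

Under the row and column permutations that fix $p_0$, every other index has an orbit of size at least $k-1$. Thus $\mathbb E\beta_p\le C/t$.

Let $\Delta_pg=g-\mathbb E_{\xi_p}g$. The pair $(g,g')$ is exchangeable, so $\|\Delta_pg\|_r\le2\|\alpha_p\|_r+2\|\beta_p\|_r$ for $r\ge1$. Since $\|\beta_p\|_{4/3}^2\le C(\mathbb E\beta_p)^{3/2}$,

$$\sum_p\|\Delta_pg\|_2^2\le C,\qquad\sum_p\|\Delta_pg\|_{4/3}^2\le Ct^{-1/2}.$$

I conclude by the hypercontractive argument of Ref. [8]. Let $\Pi_j$ project on the terms of order at most $j$ in the Hoeffding decomposition. For independent variables with a common finite-valued law, $\|\Pi_j\varphi\|_4\le C^j\|\varphi\|_2$, where $C$ depends only on the smallest atom [9, Theorem 10.21]. By duality, $\|\Pi_j\varphi\|_2\le C^j\|\varphi\|_{4/3}$. A term of $g$ of order $l$ appears in exactly $l$ of the $\Delta_pg$. Therefore

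$$\operatorname{Var}g\le\sum_p\|\Pi_j\Delta_pg\|_2^2+\frac1j\sum_p\|\Delta_pg\|_2^2\le C^jt^{-1/2}+\frac Cj .$$

Let $t\to\infty$ and then $j\to\infty$. ∎

**Proposition 1.** *For every $\delta>0$, w.h.p.*

$$d(s,k)\ge\min\{(1-1/e)sk,\ sk-k^2/2\}-\delta t^2 .$$

*Proof.* Let $H_0=\sum_pf_pf_p^*$ and $H=\sum_p\chi_pf_pf_p^*$. Since $\langle A,H_0A\rangle=\|AZ\|_F^2$, the eigenvalues of $H_0$ are the sums $\lambda_a+\lambda_{a'}$, $a<a'$, of eigenvalues of $ZZ^\top$.

By the Bai–Yin theorem [10], the least singular value of $\sqrt t\,Z$ is $\sqrt{\operatorname{Var}\xi_p}\,(\sqrt s-\sqrt k)+o(\sqrt t)$ in probability. So w.h.p. $H_0$ has rank $sk-k(k+1)/2$, and its nonzero eigenvalues exceed some $c_0>0$ that does not depend on $L$.

Put $\tau=\operatorname{tr}H(H+\eta)^{-1}$. Let $P$ project on the range of $H_0$, so that $P\preceq H_0/c_0$. The Sherman–Morrison formula gives

$$\tau=\sum_p\chi_p\frac{g_p}{1+g_p},\qquad\tau=\operatorname{rank}H_0-\eta\operatorname{tr}P(H+\eta)^{-1}\ge\operatorname{rank}H_0-\frac\eta{c_0}\sum_pg_p .$$

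By Lemma 1, replacing each $g_p$ by the common mean $\bar g$ costs $o(t^2)$ in probability. Use the first formula if $\bar g\ge\eta^{-1/2}$, and the second otherwise. In both cases, w.h.p.,

$$\tau\ge\min\{(1-1/e)sk,\ sk-k^2/2\}-C_0\sqrt\eta\,t^2,\tag{5}$$

with $C_0$ independent of $L$ and $\eta$.

It remains to return to the bootstrap. Generate $\nu_{ab}$ from the same sequence of draws as $w_{ab}$, stopped after a Poisson number of draws of mean $t$. Then $\mathbb E(\nu_{ab}-w_{ab})^2\le t^{-1/2}+t^{-1}$. Define $f'_p,\chi'_p,\tau'$ as above, using $Z'_{ab}=(w_{ab}-1)/\sqrt t$ and $\chi'_{ab}=\mathbf 1\{w_{ab}>0\}$. Centering involves only the $s$ vectors $\mathbf e_a\wedge(1,\dots,1)$, so $\tau'\le d(s,k)+s$. Moreover,

$$\mathbb E\sum_p\|\chi_pf_p-\chi'_pf'_p\|^2\le2\sum_{a,b}\big(\mathbb E|z_b-z'_b|^2+L^2\,\mathbb P(\nu_{ab}\ne w_{ab})\big)\le(\delta_L+o(1))t^2,$$

where $\delta_L\to0$ as $L\to\infty$.

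The function $\sigma\mapsto\sigma^2/(\sigma^2+\eta)$ is $\eta^{-1/2}$-Lipschitz. By Mirsky's inequality, the $\ell^2$ distance between the singular values of two matrices is at most their Frobenius distance. Applied to the matrices with columns $\chi_pf_p$ and $\chi'_pf'_p$, this gives

$$\mathbb E|\tau-\tau'|\le\eta^{-1/2}(\delta_L+o(1))^{1/2}t^2 .$$

Choose $\eta$ with $C_0\sqrt\eta<\delta/2$ in Eq. (5), apply Markov's inequality, and let $t\to\infty$ and then $L\to\infty$. ∎

## 4 The Exact Number of Independent Constraints

Away from $k=2t/e$, the error in Proposition 1 can be removed entirely.

**Theorem 1.** *Fix $\epsilon>0$. W.h.p., simultaneously for all $k$,*

$$d_k=\begin{cases}\sum_{b\le k}(u_b-1),&k\le(2/e-\epsilon)t,\\ N_k,&k\ge(2/e+\epsilon)t.\end{cases}$$

The proof exposes a few more data points in the first case, and a few more copies in the second. Each exposure reduces a defect of dimension $D$ by at least $c\sqrt D$ on average.

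By the bounded differences inequality, w.h.p. the proportions of zeros, ones and twos in $w_b$ are $1/e+o(1)$, $1/e+o(1)$ and $1/(2e)+o(1)$, uniformly in $b\le t$. Three more tools are needed. The first adapts classical arguments of Komlós and Odlyzko [11, 12].

**Lemma 2.**

*(a) The vector $w_b$ lies in a given affine subspace of codimension $j$ with probability at most $\sqrt t\,e^{1-j}$.*

*(b) Let $O\subset[t]$ with $|O|\le3t/4$. The restrictions to $O$ of $|O|+1+l$ count vectors affinely span $\mathbb R^O$ with probability at least $1-C(1.1)^{-l}$.*

*(c) W.h.p., $w_1,\dots,w_t$ are linearly independent.*

*Proof.* (a) On such a subspace, $j$ coordinates are determined by the others. A vector of independent Poisson variables of mean one therefore lies in it with probability at most $e^{-j}$. The law of $w_b$ is obtained by conditioning their sum to equal $t$, an event of probability at least $1/(e\sqrt t)$.

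(b) Relative to the product Poisson law, the restriction to $O$ has density at most

$$\frac{\max_i\mathbb P(\operatorname{Poi}(t-|O|)=i)}{\mathbb P(\operatorname{Poi}(t)=t)}\le2+o(1).$$

For large $t$, it thus lies in an affine subspace of codimension $j\ge1$ with probability at most $q_j=(4/5)^j$. Let $F$ count the vectors that fail to enlarge the affine span before it is full. Comparison with independent geometric variables gives $\mathbb E(1.1)^F\le\prod_{j\ge1}\frac{1-q_j}{1-1.1q_j}<\infty$. Apply Markov's inequality.

(c) By (a), w.h.p. no $w_b$ with $b\le t-\log t$ lies in the span of its predecessors. By (b) and a union bound, for a small fixed $\delta$, the first $\lfloor t/2\rfloor$ vectors w.h.p. affinely span $\mathbb R^O$ for every $O$ of size $\lfloor\delta t\rfloor$. They all have sum $t$, so no nonzero vector $x$ orthogonal to them is constant outside such a set.

For each remaining $b$, choose $x\ne0$ orthogonal to the predecessors of $w_b$. Then $x^\top w_b$ is a sum of $t$ independent variables with atoms at most $1-\delta$. By the Kolmogorov–Rogozin inequality [13], such a sum has atoms at most $C/\sqrt{\delta t}$. Sum over the $O(\log t)$ remaining indices. ∎

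The second tool compares the rank of a matrix at a random point with its maximal rank.

**Lemma 3.** *In (a) and (b), let $M(x)$ be a matrix depending linearly on $x\in\mathbb R^u$, with maximal rank $r$.*

*(a) If $x$ is uniform on $\{0,1\}^u$ or on $\{-1,1\}^u$, then $\mathbb E\operatorname{rank}(M_0+M(x))\ge r/2$ for every fixed $M_0$.*

*(b) Let $w$ have positive entries, including at least $u/6$ ones and $u/6$ twos. For a uniform permutation $\pi$, $\mathbb E\operatorname{rank}M(\pi w)\ge r/25$.*

*(c) Let $V$ be a $D$-dimensional space of skew-symmetric matrices, or of symmetric matrices with zero diagonal. There is a graph with $D$ edges on the index set with the following property. For all disjoint index sets $I,J$, some $x$ supported on $J$ satisfies*

$$\operatorname{rank}\big(V\ni B\mapsto(Bx)_I\big)\ge\#\{b\in I:\ b\text{ has a neighbor in }J\}.$$

*Proof.* (a) By scaling $x$, some minor of order $r$ of $M_0+M(x)$ is a nonzero polynomial. It has degree at most $r$, and it vanishes at each $x$ to order at least $r-\operatorname{rank}(M_0+M(x))$. The multiplicity version of the Schwartz–Zippel lemma [14] states that a nonzero polynomial of degree at most $r$ has average order of vanishing at most $r/|\Omega|$ on a finite grid $\Omega^u$. Take $|\Omega|=2$.

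(b) The function $\phi(x)=\mathbb E\operatorname{rank}M(\pi x)$ is even, subadditive and permutation invariant. Consider a vector with $j$ entries $+1$, $j$ entries $-1$, and zeros elsewhere. If $j\le\lceil u/6\rceil$, it is a difference of two rearrangements of $w$. For any $j$, it is a sum of three such differences, so $\phi\le6\phi(w)$ there.

Let $E_1$ be spanned by the $\mathbf e_{2j-1}-\mathbf e_{2j}$, and $E_2$ by the $\mathbf e_{2j}-\mathbf e_{2j+1}$. Apply (a) to random signed sums of these vectors, for each fixed $\pi$. This gives $\mathbb E\max_{x\in E_l}\operatorname{rank}M(\pi x)\le12\phi(w)$ for $l=1,2$. Since $\mathbb R^u=E_1+E_2+\mathbb Rw$, it follows that $r\le25\phi(w)$.

(c) This is a degeneration to leading terms, as in the theory of Gröbner bases. Give the pair $\{b,b'\}$ the weight $2^b+2^{b'}$. The leading pair of $B\ne0$ is the heaviest pair in its support. By Gaussian elimination, exactly $D$ pairs are leading pairs of elements of $V$. Take them as the edges.

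Suppose $B$ has leading pair $\{b,b'\}$, with $b\in I$ and $b'\in J$. Put $x_j=\theta^{2^j}$ for $j\in J$. As $\theta\to\infty$,

$$\big(\theta^{2^i-2^b-2^{b'}}(Bx)_i\big)_{i\in I}\longrightarrow B_{bb'}\,\mathbf e_b .$$

Choose one such $B$ for each eligible $b$. The limits are independent, so the vectors $(Bx)_I$ are independent for large $\theta$. ∎

A graph with $D$ edges has at least $\sqrt{2D}$ non-isolated vertices. This is the source of the square root in the last tool.

**Lemma 4.** *Fix $\delta>0$. Let $D_0\ge D_1\ge\cdots\ge0$ be integers adapted to a filtration $(\mathcal F_j)$, with $D_0=o(t^2)$ in probability. Suppose that w.h.p. the inequalities*

$$\mathbb E[D_{j-1}-D_j\mid\mathcal F_{j-1}]\ge c\sqrt{D_{j-1}}$$

*hold for all $j\le\delta t$. Then $D_{\lfloor\delta t\rfloor}=0$ w.h.p.*

*Proof.* At a step where the inequality holds and $D_{j-1}>0$, the conditional mean of $\sqrt{D_{j-1}}-\sqrt{D_j}$ is at least $c/2$. Given $\mathcal F_0$, the expected number of such steps is therefore at most $2\sqrt{D_0}/c$. Apply Markov's inequality. ∎

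*Proof of Theorem 1.* Assume without loss of generality that $\epsilon\le1/100$.

**Below the transition.** Let $k=\lfloor(2/e-\epsilon)t\rfloor$, $s=\lceil ek/2\rceil$ and $W=(w_1,\dots,w_k)$. By Lemma 2(a), the first $s$ rows of $W$ have rank $k$ w.h.p.

For $j\ge s$, let $V_j$ consist of the symmetric $k\times k$ matrices $B$ with zero diagonal such that $(WB)_{ab}=0$ whenever $a\le j$ and $w_{ab}=0$. Diagonal matrices satisfy these equations automatically. Hence Eq. (4) gives

$$\dim V_j=\#\{(a,b):a\le j,\ w_{ab}>0\}-k-d(j,k).\tag{6}$$

At $j=s$, the first term is $(1-1/e)sk+o(t^2)$ in probability. Proposition 1 then gives $\dim V_s=o(t^2)$ in probability.

Expose the next $\lfloor\epsilon t\rfloor$ rows one at a time. For large $t$, their indices $j$ are at most $(1-\epsilon/3)t$. Given the earlier rows, the entries $v_b$ of row $j$ are independent binomial variables, with $t-\sum_{a<j}w_{ab}$ trials and success probability $1/(t-j+1)$. By the Chernoff bound, w.h.p. all these conditional means lie in $[1/2,2]$. Each $v_b$ then takes each of the values $0$ and $1$ with probability at least $1/8$.

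The row can therefore be generated as follows, independently for each $b$. With probability $1/16$, put $b$ in a set $I$ and let $v_b=0$. With probability $1/8$, put $b$ in a set $J$ and let $v_b$ be uniform on $\{0,1\}$. Otherwise, draw $v_b$ from the residual law.

Every $B\in V_j$ satisfies $(Bv)_I=0$. Given $I$, $J$ and the residual entries, the map $B\mapsto(Bv)_I$ on $V_{j-1}$ is affine in $v_J$. In the graph of Lemma 3(c) for $V_{j-1}$, a non-isolated vertex lies in $I$ and has a neighbor in $J$ with probability at least $1/128$. By Lemma 3(a), the expected drop in dimension is at least $\sqrt{2\dim V_{j-1}}/256$.

Lemma 4 gives $V_t=0$ w.h.p., and Eq. (6) becomes $d_k=\sum_{b\le k}(u_b-1)$. Since copy $b$ adds at most $u_b-1$ constraints, equality also holds for every smaller $k$.

**Above the transition.** Let $k_0=\lceil(2/e+\epsilon/2)t\rceil$, and now fix $W=(w_1,\dots,w_{k_0})$. Let $O_b=\{a:w_{ab}=0\}$. A matrix $A\in\Lambda$ is orthogonal to $U_k$ exactly when $Aw_b$ is supported on $O_b$ for all $b\le k$. For $k\ge k_0$, consider the decreasing spaces

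$$\mathcal Y_k=\{AW:A\in U_k^\perp\}.$$

The matrices with $AW=0$ form the orthogonal complement of $\mathbb R^t\wedge\operatorname{span}(w_1,\dots,w_{k_0})$. Thus $\dim\mathcal Y_{k_0}\le N_{k_0}-d_{k_0}$, which is $o(t^2)$ in probability by Proposition 1.

Call a set $O\subset[t]$ *free* if the corresponding rows of $W$ are independent. By Lemma 2(b), a given set of size at most $(2/e+\epsilon/4)t$ is free with probability at least $1-Ce^{-ct}$, even if one column of $W$ is discarded. Two properties therefore hold w.h.p.:

- All of $O_1,\dots,O_t$ are free. For $b\le k_0$, condition on $w_b$ and discard that column.
- For each size up to $(2/e+\epsilon/4)t$, at least $7/8$ of the sets of that size are free. This follows from Markov's inequality.

Condition on $w_1,\dots,w_k$, assuming the second property and that $O_1,\dots,O_{k_0}$ are free. Put $D=\dim\mathcal Y_k$. Column $b$ of any $Y\in\mathcal Y_k$ is supported on $O_b$, so the map $Y\mapsto W^\top Y$ is injective. Its image consists of skew-symmetric matrices. Apply Lemma 3(c) to this image, with a random bipartition $(I,J)$ of the indices. This produces a vector $x^*$ in the column space of $W$ with

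$$\operatorname{rank}\big(\mathcal Y_k\ni Y\mapsto Y^\top x^*\big)\ge\sqrt{2D}/4.\tag{7}$$

For $O\subset[t]$, let $\mathcal N(O)=\{y:(Wy)_O=0\}$. Let $\rho(x,O)$ be the rank of the bilinear form $(Y,y)\mapsto x^\top Yy$ on $\mathcal Y_k\times\mathcal N(O)$. Let $\rho(O)$ be its maximum over all $x$ vanishing on $O$.

Now draw $w=w_{k+1}$, with zero set $O$. If $A\perp U_{k+1}$ and $y\in\mathcal N(O)$, then $Aw$ and $Wy$ have disjoint supports, so $w^\top AWy=0$. The dimension therefore drops by at least $\rho(w,O)$.

With probability at least $1/2$, the vector $w$ has at most $(1/e+\epsilon/8)t$ zeros, at least $t/6$ ones and at least $t/6$ twos. Condition on such a multiset of entries. Then $O$ is a uniform set of its size, and the other entries are uniformly permuted. Lemma 3(b) gives

$$\mathbb E[\rho(w,O)\mid O]\ge\rho(O)/25 .$$

To bound $\mathbb E\rho(O)$, partition $[t]$ at random into four blocks of nearly equal size. For each block, choose uniformly two disjoint sets $O',O''$ of size $|O|$ in its complement. There is room because $2/e+\epsilon/4<3/4$. Each of the eight sets is distributed like $O$, and with probability at least $1/2$ all four unions $O'\cup O''$ are free.

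On that event, $\mathcal N(O')+\mathcal N(O'')=\mathbb R^{k_0}$ for each block. So for $x$ supported on the block, the map $Y\mapsto Y^\top x$ has rank at most $\rho(O')+\rho(O'')$. Splitting $x^*$ over the four blocks and using Eq. (7) gives $8\,\mathbb E\rho(O)\ge\sqrt{2D}/8$.

The expected drop is thus at least $c\sqrt D$. By Lemma 4, w.h.p. $\mathcal Y_k=0$ for all $k\ge(2/e+\epsilon)t$.

Take such a $k\le t$ and any $A\perp U_k$, so that $AW=0$. For $b\le k$, the vector $Aw_b$ is orthogonal to the columns of $W$ and is supported on the free set $O_b$. Hence it vanishes. This proves $U_k=\mathbb R^t\wedge\operatorname{span}(w_1,\dots,w_k)$, and Lemma 2(c) gives $d_k=N_k$. In particular $U_{t-1}=\Lambda$, which covers all larger $k$. ∎

Since $d_k$ is nondecreasing and $\epsilon$ is arbitrary, Theorem 1 also gives, in probability and uniformly for $1\le k\le t$,

$$d_k=(1+o(1))\min\{(1-1/e)kt,\ kt-k^2/2\}.\tag{8}$$

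## 5 The Number of Null Eigenvalues

It remains to show that each independent constraint removes one null eigenvalue. This needs some randomness in the data, since two objects with the same ranking can never be separated. I use the signal-plus-noise model

$$x_{ia}=F_i(m_{ia}+\zeta_{ia}),$$

where the $F_i$ are strictly increasing, the $m_{ia}$ are deterministic, and the $\zeta_{ia}$ are independent standard normal variables. The $F_i$ do not affect the ranks, so the proofs take them to be the identity. For a fixed $\mu$, consider the hypotheses

$$\text{(H1)}\quad\max_{i,a}|m_{ia}|\le\mu,\qquad\qquad\text{(H2)}\quad\max_i\frac1t\sum_am_{ia}^2\le\mu^2 .$$

The case $m=0$ of (H1) gives the ranks of independent objects, each with i.i.d. continuous observations.

The weaker hypothesis (H2) covers i.i.d. columns with continuous marginals and a Gaussian copula of correlation matrix $\Sigma\succeq\delta I$, for fixed $\delta>0$ and $n\le t^2$. To see this, draw the columns of $m$ from $\mathcal N(0,\Sigma/\delta-I)$ and condition on them. Then (H2) holds w.h.p. with $\mu^2=2/\delta$. No upper bound on the eigenvalues of $\Sigma$ is needed.

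I first check that $U_k$ is not concentrated on a few data points. For $T\subset[t]$, let $\Lambda(T)$ consist of the $A\in\Lambda$ with $A_{aa'}=0$ whenever $a,a'\notin T$. W.h.p., for all $k\ge1$ and all $T$,

$$d_k\ge t/2,\qquad\dim(U_k\cap\Lambda(T))\le20\,\frac{|T|}t\,d_k.\tag{9}$$

Indeed, Eq. (8) gives $d_k\ge\frac t2\min(k,t/10)$. If $k>t/10$, use $\dim\Lambda(T)\le t|T|$. If $|T|>t/10$, the bound is trivial. In the remaining case, Lemma 2(a) shows that $w_1,\dots,w_{\lfloor t/10\rfloor}$ stay independent after deleting the coordinates of any such $T$, except with probability $2^tt^{3/2}e^{1-0.8t}\to0$. Write $A\in U_k\cap\Lambda(T)$ as $YW^\top-WY^\top$, with $W=(w_1,\dots,w_k)$. By Eq. (4), $Y$ agrees outside the rows $T$ with some $WB$, where $B$ is symmetric. Subtracting $WB$ from $Y$ leaves $A$ unchanged. The dimension is thus at most $k|T|\le2|T|d_k/t$.

Next, fix a constant $\mu'$ and one row $i$. Call an index $a$ *moderate* if $|m_{ia}|\le\mu'$. For a subspace $V\subset\Lambda$, let $\ell_{aa'}$ be the orthogonal projection of $\mathbf e_a\wedge\mathbf e_{a'}$ on $V$.

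**Lemma 5.** *Let $V$ be fixed, let $Q\ge1$ be an integer, and suppose $Q^5$ disjoint pairs $\{a,a'\}$ of moderate indices are given.*

*(a) If their projections are linearly independent, then $\mathbb P(S_i\perp V)\le e^{-cQ}$.*

*(b) If their projections are nonzero, then $\mathbb P(S_i\perp V)\le\min\{1-c,\ C/\sqrt Q\}$.*

*The constants depend only on $\mu'$.*

*Proof.* Cut $[0,1]$ into $Q$ equal cells, and assign $Q^4$ pairs to each cell. Generate the value at each endpoint of each pair by drawing two independent candidates and selecting one with a fair coin.

A pair is *successful* if its four candidates fall in its cell and those of $a$ alternate with those of $a'$. The densities are bounded below on $[0,1]$, so this has probability at least $cQ^{-4}$. Each cell therefore has a successful pair with probability at least $c$, independently of the others. Keep one successful pair in each such cell, and let $Q_1$ be the number kept.

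Condition on everything except the coins of the kept pairs. Comparisons between different kept pairs are now fixed. Once the coins of the endpoints $a'$ are tossed, the projection of $S_i$ on $V$ has the form

$$\theta_0+\sum_a\sigma_a\theta_a,$$

where the $\sigma_a\in\{0,1\}$ are the remaining coins. The vector $\theta_a$ depends only on the coin of its partner $a'$. Its two possible values differ by $\pm2\ell_{aa'}$, because exactly one candidate of $a'$ lies between those of $a$.

Given the $\theta$'s, this sum vanishes with probability at most $2^{-\operatorname{rank}(\theta_a)}$. By the Erdős–Littlewood–Offord inequality [15], applied to a generic projection, the probability is also at most $(1+Q_2)^{-1/2}$, where $Q_2$ counts the nonzero $\theta_a$.

In case (b), the $\theta_a$ are independently nonzero with probability at least $1/2$. So $Q_2$ dominates a binomial variable with parameters $Q$ and $c/2$, which gives both bounds.

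In case (a), reveal the $\theta_a$ one at a time. After $j<Q_1/2$ steps, more than $j$ independent vectors $\ell_{aa'}$ remain, so one lies outside the current span. Revealing the corresponding $\theta_a$ raises the rank with probability at least $1/2$. The conditional mean of $2^{-\operatorname{rank}(\theta_a)}$ is therefore at most $(3/4)^{Q_1/2}$, whose expectation is at most $e^{-cQ}$. ∎

**Theorem 2.** *Let $n$ depend on $t$. Let $k\ge1$ depend on $t$ and on the bootstrap counts, but not on the data.*

*(i) Under (H1), w.h.p. $\langle\mathbf R\rangle_k$ has exactly $\max\{n-d_k,0\}$ null eigenvalues.*

*(ii) Under (H2), for fixed $\epsilon>0$, the probability that $n\le(1-\epsilon)d_k$ and $\langle\mathbf R\rangle_k$ is singular tends to zero.*

*Proof.* Condition on counts satisfying Eq. (9). Put $d=d_k$ and $V_i=\{A\in U_k:A\perp S_1,\dots,S_i\}$, so that $\dim V_{i-1}>d-i$. By Eq. (2), $\operatorname{rank}\langle\mathbf R\rangle_k=d-\dim V_n$. Say that step $i$ *fails* if $S_i\perp V_{i-1}$. It suffices to show that w.h.p. no step $i\le\min(n,d)$ fails. Note that $S_i$ is independent of $V_{i-1}$.

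Let $r=\lceil\log^2t\rceil^5$. At step $i$, take a maximal family of disjoint moderate pairs with independent projections on $V_{i-1}$. If it has at least $r$ members, Lemma 5(a) bounds the failure probability by $o(t^{-2})$. Such failures can be ignored, as there are fewer than $t^2$ steps.

Otherwise, let $T$ contain the endpoints of the family and all non-moderate indices. By maximality, every $\ell_{aa'}$ with $a,a'\notin T$ lies in the span of the projections of the family. The elements of $V_{i-1}$ orthogonal to that span lie in $\Lambda(T)$, so

$$d-i<\dim V_{i-1}<r+\dim(V_{i-1}\cap\Lambda(T)).\tag{10}$$

For (ii), take $\mu'=\mu\sqrt{40/\epsilon}$. Then $|T|\le\epsilon t/40+2r$. By Eq. (9), the right side of Eq. (10) is at most $r+(\epsilon/2+40r/t)d$, which is less than $\epsilon d$ for large $t$. This is impossible when $i\le(1-\epsilon)d$, and (ii) follows.

For (i), the steps $i\le3d/4$ are covered by (ii). Suppose that $n>3d/4$, and take $\mu'=\mu$, so that all indices are moderate.

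Fix a set $T$ with $|T|\le\sqrt t$. The dimension of $V_i\cap\Lambda(T)$ starts at no more than $20d/\sqrt t$. While positive, it drops with conditional probability at least $c$ at each step, by Lemma 5(b) with $Q=1$. By the Chernoff bound, it is zero at $i=\lfloor3d/4\rfloor$, except with probability $e^{-cd}\le e^{-ct/2}$. There are at most $(t+1)^{\sqrt t}$ such sets, so w.h.p. this holds for all of them.

On this event, Eq. (10) is impossible for $3d/4<i\le d-r$. At each of the last $r$ steps, $V_{i-1}$ is nonzero and is not contained in any $\Lambda(T)$ with $|T|\le\sqrt t$. A maximal family of disjoint pairs with nonzero projections thus has more than $\sqrt t/2$ members. By Lemma 5(b), the total failure probability of these steps is at most $Crt^{-1/20}\to0$. ∎

The original question can now be answered. The number of constraints at the transition $k=2t/e$ is asymptotic to $\gamma_ct^2$, where

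$$\gamma_c=\frac{2(e-1)}{e^2}\simeq0.465 .$$

**Theorem 3.** *Fix $\epsilon>0$.*

*(i) For tie-free data, $k^+=\infty$ whenever $\mathbf K$ is singular, and in particular whenever $n>\binom t2$. W.h.p. over the counts, $\ker\langle\mathbf R\rangle_{t-1}=\ker\mathbf K$ simultaneously for all $n$ and all tie-free $\mathbf X$.*

*(ii) Under (H1), w.h.p.*

$$k^+=\begin{cases}\min\big\{k:\sum_{b\le k}(u_b-1)\ge n\big\},&n\le(\gamma_c-\epsilon)t^2,\\[4pt]\Big\lceil t-\frac12-\sqrt{(t-\frac12)^2-2n}\,\Big\rceil,&(\gamma_c+\epsilon)t^2\le n\le\binom t2.\end{cases}$$

*(iii) Under (H2), if $n/t\to\infty$ and $n\le(1/2-\epsilon)t^2$, then $k^+/\kappa(n)\to1$ in probability, where*

$$\kappa(n)=\max\Big\{\frac e{e-1}\,\frac nt,\ \ t-\sqrt{t^2-2n}\Big\}.$$

*Proof.* (i) The kernel of $\mathbf K$ is $\{v:\sum_iv_iS_i=0\}$. By Eq. (2), it is always contained in $\ker\langle\mathbf R\rangle_k$, with equality when $U_k=\Lambda$. By Theorem 1, $U_{t-1}=\Lambda$ w.h.p.

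(ii) Apply Theorem 2(i) to the first $k$ with $d_k\ge n$. W.h.p. this index equals $k^+$. By Eq. (8), it lies below $(2/e-\epsilon)t$ in the first case and above $(2/e+\epsilon)t$ in the second. Now use Theorem 1, solving $N_k\ge n$ in the second case.

(iii) The function $\kappa$ is the inverse of the minimum in Eq. (8). For a small fixed $\delta$, w.h.p. $d_k<n$ at $k=\lfloor\kappa((1-\delta)n)\rfloor$, and $d_k\ge(1+\delta/2)n$ at $k=\lceil\kappa((1+\delta)n)\rceil$. By Eq. (2) and Theorem 2(ii), $k^+$ lies between these two values w.h.p. Finally, $\kappa((1\pm\delta)n)=(1+O_\epsilon(\delta))\kappa(n)$ and $\kappa(n)\to\infty$. ∎

In the first case of (ii), the probability that $\langle\mathbf R\rangle_k$ is positive-definite differs from the probability of Eq. (1) by $o(1)$, uniformly in $k$. This is the probability that Ref. [2] approximates by an error function.

In the second case, Eq. (1) stops too early. At $n=\binom t2$ it prescribes about $0.79\,t$ copies. By Eq. (8) and Theorem 2(i), about $4.4\%$ of the eigenvalues are then still zero, and w.h.p. the last one disappears exactly at copy $t-1$.

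## 6 Discussion

I have shown that recomputing the ranks is enough for the bootstrap to regularize a Spearman matrix. Each copy contributes its full $u_b-1$ constraints until about $2t/e$ copies have been drawn. The contribution per copy then falls from about $0.63\,t$ to about $0.26\,t$, and decreases linearly to zero at copy $t$. By then, the only null vectors left are those of the Kendall matrix.

Near $k=2t/e$, the proof determines $d_k$ only up to $o(t^2)$, and it remains open whether Eq. (3) is w.h.p. an equality throughout this window. The results also leave open the size of the smallest eigenvalue once it is positive, and the case of tied data, where the standard deviations of the ranks again differ between objects.
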